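# One estimator for all pregaussian classes of functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much must be known about a distribution $P$ for a single estimator to satisfy the uniform central limit theorem over every $P$-pregaussian class. On an arbitrary sample space, and for densities bounded away from zero and infinity, it is enough that some linear density estimator have bounded variance and bias of order $n^{-1/2}$. That estimator need not be consistent; we build the required one from it by a nonlinear correction. The condition is sharp in two senses. A model on the $d$-dimensional torus that is stable under shrinking wavelet coefficients admits such an estimator if and only if it lies in the Besov space $B^{d/2}_{2,\infty}$. A bound on the sup-norm Kolmogorov widths of a model guarantees such an estimator if and only if it is square summable.

*Keywords and phrases:* pregaussian classes, uniform central limit theorems, subgaussian estimators, Besov spaces, Kolmogorov widths.

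## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ with law $P$ on a measurable space $\mathcal X$, and a class $\mathcal F\subset L^2(P)$. The finite dimensional distributions of

$$\mathbb G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\{f(X_i)-Pf\},\quad f\in\mathcal F, \tag{1}$$

converge to those of the centered Gaussian process $\mathbb G_P$ with covariance $Pfg-PfPg$. The class is $P$-pregaussian if $\mathbb G_P$ has a tight version in $\ell^\infty(\mathcal F)$, and $P$-Donsker if in addition (1) converges weakly to it. The second property is strictly stronger [9, 13].

Radulović and Wegkamp [15, 16, 17] found that the fault can lie with the empirical measure. If $P$ has a smooth enough density on the line and $\widehat P_n$ is a suitable estimator, then

$$\widehat{\mathbb G}_n(f)=\sqrt n\,(\widehat P_nf-Pf),\quad f\in\mathcal F, \tag{2}$$

converges for all uniformly bounded pregaussian classes at once. In [17] this is shown for positive densities whose Fourier coefficients are $O(|k|^{-\alpha})$ with $\alpha>2$, and for densities with more than one derivative and light enough tails. The underlying principle [17, Corollary 2] is that a linear density estimator will do if its bias is negligible and its weighted integrated variance is $o(n^{-1/2})$.

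This raises the question of how little one needs to know about $P$. We call an estimator *universal* for a model $\mathcal P$ if (2) converges weakly to $\mathbb G_P$ in $\ell^\infty(\mathcal F)$ for every $P\in\mathcal P$ and every $P$-pregaussian class $\mathcal F$. The estimator must be linear in $f$, as a signed measure is, and it may not depend on $\mathcal F$. No envelope condition is placed on $\mathcal F$. Which models have a universal estimator?

For densities bounded away from zero and infinity with respect to an arbitrary known probability measure, we prove the following.

* A universal estimator exists as soon as some linear density estimator has variance $O(1)$ and bias $O(n^{-1/2})$ (Theorem 1 and Corollary 2). This covers densities of bounded quadratic variation on the line, Lipschitz densities in two dimensions, and densities in any separable reproducing kernel Hilbert space with a bounded kernel.
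* Among the models on the $d$-dimensional torus that are stable under shrinking wavelet coefficients, there is a largest one with a universal estimator. It is given by $B^{d/2}_{2,\infty}$ (Theorem 5). In the Fourier scale of [17], the exact condition is $\alpha\ge1$ (Corollary 6).
* A bound on the Kolmogorov widths of a model in the supremum norm forces the existence of a universal estimator exactly when it is square summable (Theorem 9).

The negative statements hold for all estimators, including nonlinear and randomized ones.

Other work on smoothed empirical processes [7, 20, 22] imposes structure on $\mathcal F$. Mendelson and Zinn [12] and Bartl and Mendelson [1] reach Gaussian behavior for very general classes, but their procedures are built from $\mathcal F$. Likewise, the mean estimator of Lugosi and Mendelson [11] depends on the norm in which its error is measured. Two natural routes to our results are closed. Asymptotic equivalence with white noise [14] fails at the critical smoothness [4], and so do linear smoothers (Proposition 7). We use the barrier method of Batson, Spielman and Srivastava [2] to smooth each observation by an amount that depends on the preceding ones.

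Section 2 contains the general result and the construction. Section 3 treats wavelet and Fourier models, and Section 4 treats Kolmogorov widths. Each section closes with its proofs.

## 2. General result

Fix a probability measure $\mu$ on $\mathcal X$ with $L^2(\mu)$ separable, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. We identify $P$ with its $\mu$-density $p$. Let $\mathcal D$ be the set of densities that are bounded away from zero and infinity, with bounds that may depend on $p$. For $\mathcal F\subset L^2(\mu)$, put

$$w(\mathcal F)=\sup_{\mathcal F_0\subset\mathcal F\text{ finite}}\mathbb E\max_{f\in\mathcal F_0}|\mathbb W(f)|,$$

where $\mathbb W$ is the isonormal Gaussian process on $L^2(\mu)$. A measurable kernel $K$ acts by $Kg(x)=\int K(x,y)g(y)\,d\mu(y)$. In this section $C$ denotes an absolute constant.

**Theorem 1.** *Let $K_1,K_2,\dots$ be measurable kernels such that*

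*(A1) $\int K_m(x,y)^2\,d\mu(y)\le m$ for all $m$ and almost all $x$.*

*For every $M\ge1$ there are estimators $\widehat p_n$ with $\int\widehat p_n\,d\mu=1$, constructed from the data, $\mu$, the kernels and $M$ alone, with the following property. Suppose that $p\le M$ and*

*(A2) $B=\sup_m\sqrt m\,\|p-K_mp\|<\infty$.*

*Then, with $d\widehat P_n=\widehat p_n\,d\mu$,*

$$\mathbb E\sup_{f\in\mathcal F}|\widehat{\mathbb G}_n(f)|\le C(\sqrt M+B)\,w(\mathcal F)\quad\text{for all } n \text{ and all }\mathcal F\subset L^2(\mu), \tag{3}$$

*and*

$$\mathbb E|\widehat{\mathbb G}_n(f)-\mathbb G_n(f)|\to0\quad\text{for every }f\in L^2(\mu). \tag{4}$$

**Corollary 2.** *Under (A1), the model of all $p\in\mathcal D$ that satisfy (A2) has a universal estimator. It requires no knowledge of $B$ or of the bounds on $p$.*

The assumptions concern the linear estimator $m^{-1}\sum_{i\le m}K_m(x,X_i)$. Condition (A1) makes its pointwise variance bounded, and (A2) says that its bias is $O(m^{-1/2})$. A bound $cm$ in (A1) is just as good, since we may pass to $K_{\lfloor m/c\rfloor}$, with $K_0=0$. Conversely, suppose that the variance is bounded uniformly in $x$ and $m$ under one $p_0\in\mathcal D$ satisfying (A2). Then the kernels $K_m(x,y)-K_mp_0(x)+p_0(x)$ obey such a bound, and they satisfy (A2) for the same densities.

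To see the difficulty, take $P$ uniform on $[0,1]$ and a histogram with $n$ cells. Over the normalized indicators of the cells, the Gaussian supremum has order $\sqrt{\log n}$. The fullest cell, however, holds about $\log n/\log\log n$ points. Accidental clusters must therefore be damped. Such clusters occur in a positive fraction of the cells, so that simply truncating the counts creates far too much bias.

Our estimator keeps a running account of the quadratic variation used in each direction. Where the account is nearly exhausted, it suppresses the high frequencies of the next observation and retains the low ones. This is a statement about mean estimation in a Euclidean space, with constants free of the dimension. We write $\preceq$ for the usual order on symmetric matrices.

**Proposition 3.** *Let $\Pi_0,\dots,\Pi_J$ be orthogonal projections of a finite dimensional Euclidean space, not necessarily commuting, and let $\Pi_{J+1}=0$. There is an estimator $\widehat\theta$ with the following property. If $\xi_1,\dots,\xi_n$ are i.i.d. with mean $\theta$, if $\mathbb E\xi_1\xi_1^T\preceq I$, and if*

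$$|\Pi_k\xi_1|\le2^{-k}\sqrt n,\qquad|\theta-\Pi_k\theta|\le\frac{b\,2^k}{\sqrt n},\qquad0\le k\le J+1, \tag{5}$$

*then $\sqrt n(\widehat\theta-\theta)=Y+R$, where*

$$\mathbb Ee^{\langle v,Y\rangle}\le e^{C|v|^2}\ \text{ for all }v,\qquad\mathbb E|R|^2\le Cb^2.$$

**Examples.** In each of the following cases, Corollary 2 applies to all $p\in\mathcal D$ with the stated property.

(a) Let $\mu$ be a continuous law on $\mathbb R$, and let $K_m$ be the histogram kernel of $m$ intervals of equal $\mu$-measure. Then $m\|p-K_mp\|^2$ is at most the quadratic variation $\sup\sum_i\{p(t_{i+1})-p(t_i)\}^2$, the supremum being over finite increasing sequences. Thus (A2) holds for densities of bounded quadratic variation. These include the monotone and the unimodal members of $\mathcal D$, and jumps are allowed.

(b) Let $e_1,e_2,\dots$ be a uniformly bounded orthonormal basis of $L^2(\mu)$. The projection kernels show that $\sum_{k>m}\langle p,e_k\rangle^2=O(1/m)$ suffices.

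(c) Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel bounded by one. Let $(\lambda_i,e_i)$ be the nonzero eigenvalues and the eigenfunctions of this kernel in $L^2(\mu)$. Then $\sum\lambda_ie_i(x)^2\le1$ and $\sum\langle p,e_i\rangle^2/\lambda_i\le\|p\|_{\mathcal H}^2$. The projection on the $e_i$ with $\lambda_i\ge1/m$ therefore satisfies (A1), and $B\le\|p\|_{\mathcal H}$. So $p\in\mathcal H$ suffices, with no assumption of continuity.

**Remark.** Like a Fourier series estimator, $\widehat p_n$ may take negative values. The lower bound on $p$ is not needed in Theorem 1; in Corollary 2 it serves only to compare $\mathbb W$ with $\mathbb G_P$. Zeros and tails of known shape can be absorbed in $\mu$. We do not treat zeros of unknown shape, which Theorems 5 and 10 of [17] allow at the price of more smoothness and conditions on the class.

### Proofs

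The use of a moving barrier and the Sherman–Morrison formula comes from [2]; see [5, 18] for sequential and random versions. What we need in addition is the operator inequality (11) below, and a damping rule whose bias it controls.

*Proof of Proposition 3.* **Step 1: an almost orthogonal decomposition.** Put

$$L=\sum_{k=0}^{J+1}2^{-5k/2}(I-\Pi_k).$$

By (5), $\langle\theta,L\theta\rangle\le4b^2/n$. Let $\Lambda_k$ be the spectral projection of $L$ for the interval $[0,8^{-k}]$. These projections decrease with $k$, and

$$|\theta-\Lambda_k\theta|^2\le8^k\,\frac{4b^2}n,\qquad\Lambda_k(I-\Pi_k)\Lambda_k\preceq2^{5k/2}\Lambda_kL\Lambda_k\preceq2^{-k/2}I.$$

Hence $A_k=\Lambda_k\Pi_k$ satisfies

$$\|A_k-\Lambda_k\|_{\rm op}\le2^{-k/4},\qquad|\theta-A_k\theta|\le3b\,2^{3k/2}/\sqrt n. \tag{6}$$

For $0\le k\le J$ let $D_k=A_k-A_{k+1}$ and $V_k=\Lambda_k-\Lambda_{k+1}$. The $V_k$ are mutually orthogonal projections, and $\sum_kD_k=A_0$ because $A_{J+1}=0$. By (5) and (6),

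$$\sum_k\|D_k-V_k\|_{\rm op}\le13,\qquad|D_k\xi_i|\le2^{1-k}\sqrt n,\qquad|D_k\theta|\le\frac{12b\,2^{3k/2}}{\sqrt n}. \tag{7}$$

**Step 2: damping.** Let $\tau_k=1000\cdot2^{-7k/4}$. For a positive definite matrix $W$ define

$$W^{(k)}=V_kWV_k+(I-V_k)W(I-V_k),$$

$$\Gamma_k(W)=(I+\tau_kW^{(k)})^{-1},\qquad\Gamma(W)=\sum_{k=0}^J\Gamma_k(W)D_k.$$

We record three properties. First, $\Gamma_k(W)$ is a contraction that commutes with $V_k$. So $\sum_k\Gamma_k(W)V_k$ is a block diagonal contraction, and (7) gives

$$\|\Gamma(W)\|_{\rm op}\le14. \tag{8}$$

Second, $2W^{(k)}-W=(2V_k-I)W(2V_k-I)\succeq0$, and $t/(1+\tau t)^2\le1/(4\tau)$ for $t\ge0$. Therefore $\Gamma_k(W)W\Gamma_k(W)\preceq(2\tau_k)^{-1}I$, and

$$\frac{|W^{1/2}\Gamma(W)\xi_i|}{\sqrt n}\le\sum_{k\ge0}\frac{2^{1-k}}{\sqrt{2\tau_k}}=\frac1{\sqrt{500}}\sum_{k\ge0}2^{-k/8}\le\frac1{\sqrt2}. \tag{9}$$

Third, $I-\Gamma_k(W)=\tau_k\Gamma_k(W)W^{(k)}$, so that for every vector $v$,

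$$|v-\Gamma_k(W)v|^2\le\tau_k^2\left\{|WV_kv|^2+|W(I-V_k)v|^2\right\}. \tag{10}$$

**Step 3: the estimator.** Let $\kappa=400$ and $S_0=I$. For $i=1,\dots,n$ define recursively

$$W_i=\Big(S_{i-1}+\frac\kappa nI\Big)^{-1},\qquad\psi_i=\frac{\Gamma(W_i)\xi_i}{\sqrt n},\qquad S_i=W_i^{-1}-\psi_i\psi_i^T,$$

and set

$$\widehat\theta=\frac1n\sum_{i=1}^n\Gamma(W_i)\xi_i.$$

By (9), $\psi_i^TW_i\psi_i\le1/2$. Inductively, $S_i\succeq W_i^{-1}/2\succeq\kappa I/(2n)$. The recursion is thus well defined, and all matrices in it are bounded.

Write $\mathbb E_{i-1}$ for expectation given $\xi_1,\dots,\xi_{i-1}$. These variables determine $W_i$, so (8) gives $\mathbb E_{i-1}\psi_i\psi_i^T\preceq(196/n)I$. By the Sherman–Morrison formula,

$$S_i^{-1}=W_i+\frac{W_i\psi_i\psi_i^TW_i}{1-\psi_i^TW_i\psi_i}\preceq W_i+2W_i\psi_i\psi_i^TW_i.$$

Since $S_{i-1}$ and $W_i$ commute, we also have

$$S_{i-1}^{-1}-W_i=\frac\kappa nS_{i-1}^{-1}W_i\succeq\frac\kappa nW_i^2.$$

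Together these yield

$$\mathbb E_{i-1}S_i^{-1}\preceq S_{i-1}^{-1}-\frac{\kappa-392}nW_i^2.$$

Taking expectations and summing over $i$, we obtain

$$\frac1n\sum_{i=1}^n\mathbb EW_i^2\preceq I. \tag{11}$$

Moreover $S_n=(1+\kappa)I-\sum_i\psi_i\psi_i^T$ is positive definite, so that with probability one

$$\sum_{i=1}^n\psi_i\psi_i^T\preceq(1+\kappa)I. \tag{12}$$

**Step 4: the error.** We have $\sqrt n(\widehat\theta-\theta)=Y+R$ with

$$Y=\sum_{i=1}^n(\psi_i-\mathbb E_{i-1}\psi_i),\qquad R=\sqrt n(A_0\theta-\theta)-\sqrt n\sum_{k=0}^J\frac1n\sum_{i=1}^n\{I-\Gamma_k(W_i)\}D_k\theta.$$

For a nonrandom vector $v$, (10) and (11) give $n^{-1}\sum_i\mathbb E|v-\Gamma_k(W_i)v|^2\le\tau_k^2|v|^2$. Apply this with $v=D_k\theta$. By the inequalities of Jensen and Minkowski, together with (6) and (7),

$$(\mathbb E|R|^2)^{1/2}\le3b+12b\sum_{k\ge0}\tau_k2^{3k/2}\le Cb.$$

For $Y$ we use the self-normalization argument of [3]. Fix $v$ and put $d_i=\langle v,\psi_i-\mathbb E_{i-1}\psi_i\rangle$. The inequality $e^{t-t^2/2}\le1+t+t^2/2$, valid for all real $t$, gives $\mathbb E_{i-1}e^{d_i-d_i^2/2}\le\exp(\mathbb E_{i-1}d_i^2/2)$. Hence

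$$\mathbb E\exp\Big(\langle v,Y\rangle-\frac12\sum_id_i^2-\frac12\sum_i\mathbb E_{i-1}d_i^2\Big)\le1.$$

Both sums are almost surely at most $C|v|^2$, by (12) and the bound on $\mathbb E_{i-1}\psi_i\psi_i^T$. This completes the proof. $\square$

The next lemma turns kernels into projections.

**Lemma 4.** *If $K_m$ satisfies (A1), there is a finite dimensional space $E_m\subset L^2(\mu)$ such that $\|g\|_\infty\le2\sqrt m\,\|g\|$ for $g\in E_m$, and ${\rm dist}(p,E_m)\le3\|p-K_mp\|$ for every $p\in L^2(\mu)$.*

*Proof.* Let $T=I-K_m$, let $U$ be the spectral subspace of $T^*T$ for $[0,1/4]$, and put $E_m=K_mU$. For $u\in U$ we have $\|K_mu\|\ge\|u\|/2$. As $K_m$ is compact, $U$ is finite dimensional. By (A1),

$$\|K_mu\|_\infty\le\sqrt m\,\|u\|\le2\sqrt m\,\|K_mu\|.$$

Now write $p=u+u'$ with $u\in U$ and $u'\perp U$. Then $\|Tp\|^2=\|Tu\|^2+\|Tu'\|^2$ and $\|u'\|\le2\|Tu'\|$. So $p-K_mu=u'+Tu$ has norm at most $3\|Tp\|$. $\square$

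*Proof of Theorem 1.* Say that a random element $Z$ of $L^2(\mu)$ has *size $a$* if $Z=Y+R$, where $\mathbb E\|R\|\le a$ and

$$\mathbb P\{|\langle Y,f\rangle|>ta\|f\|\}\le2e^{-t^2/2}\quad\text{for all }f\text{ and all }t>0.$$

Talagrand's comparison theorem [19, Theorem 2.10.11] states that such a $Y$ satisfies $\mathbb E\sup_{\mathcal F}|\langle Y,f\rangle|\le Ca\,w(\mathcal F)$ for every $\mathcal F$. Since $\sup_{\mathcal F}\|f\|\le\sqrt{\pi/2}\,w(\mathcal F)$, the same bound holds for $Z$. The suprema are measurable by separability. To prove (3), it is thus enough to show that $\sqrt n(\widehat p_n-p)$ has size $C(\sqrt M+B)$.

Let $J$ be the largest integer with $4^J\le n$, let $m_k=\lfloor n4^{-k}\rfloor$, and let $H=E_{m_0}+\dots+E_{m_J}$. Let $\Pi_k$ be the orthogonal projection of $H$ on $E_{m_k}$. For an orthonormal basis $(g_r)$ of $H$, put $\phi(x)=\sum_rg_r(x)g_r\in H$. By Lemma 4, $\|\Pi_k\phi(x)\|\le2\sqrt{m_k}$ outside a null set, on which we redefine $\phi$ to be zero.

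The vectors $\xi_i=\phi(X_i)/(2\sqrt M)$ satisfy $\mathbb E\xi_1\xi_1^T\preceq I$. Their mean is $\bar p/(2\sqrt M)$, where $\bar p$ is the projection of $p$ on $H$. Lemma 4 and (A2) give

$${\rm dist}(p,E_{m_k})\le5B2^k/\sqrt n,\qquad 0\le k\le J,$$

and we also have $\|p\|\le\sqrt M\le\sqrt M\,2^{J+1}/\sqrt n$. So (5) holds with $b=(5B+\sqrt M)/(2\sqrt M)$. Put $q_n=2\sqrt M\,\widehat\theta$. Since $\|p-\bar p\|\le5B/\sqrt n$, Proposition 3 shows that $\sqrt n(q_n-p)$ has size $C(\sqrt M+B)$.

To obtain the correct limiting covariance, we replace the coarsest part of $q_n$ by a histogram. Choose finite partitions of $\mathcal X$ such that the cells of the $n$-th have measure at least $n^{-1/4}$, and the corresponding conditional expectations $Q_n$ converge strongly to the identity of $L^2(\mu)$. This is possible by separability, if the partitions are refined slowly enough. Let $h_n$ be the histogram of $X_1,\dots,X_n$ for the $n$-th partition, and define

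$$\widehat p_n=h_n+(I-Q_n)q_n.$$

Then $\int\widehat p_n\,d\mu=1$, and

$$\widehat{\mathbb G}_n(f)=\mathbb G_n(Q_nf)+\sqrt n\,\langle q_n-p,f-Q_nf\rangle. \tag{13}$$

It follows that $\mathbb E|\widehat{\mathbb G}_n(f)-\mathbb G_n(f)|\le C(\sqrt M+B)\|f-Q_nf\|$, which proves (4).

The contraction $I-Q_n$ preserves size, so it remains to show that $Z=\sqrt n(h_n-Q_np)$ has size $C\sqrt M$. There are at most $n^{1/4}$ cells, whence $\mathbb E\|Z\|^2\le Mn^{1/4}$. Thus $R=Z\,1\{\|Z\|>\sqrt Mn^{1/4}\}$ satisfies $\mathbb E\|R\|\le\sqrt M$. If $\|f\|=1$, then $\|Q_nf\|_\infty\le n^{1/8}$ and $P(Q_nf)^2\le M$. Bernstein's inequality gives

$$\mathbb P\{|\langle Z,f\rangle|>t\}\le2e^{-t^2/(4M)}\quad\text{for }t\le\sqrt Mn^{1/4}.$$

Hence $Z-R$ obeys this bound for all $t$, as required. $\square$

*Proof of Corollary 2.* Denote the estimator of Theorem 1 by $\widehat p_n^{\,M}$. We use it with $M$ equal to $M_n=\lceil\|h_n\|_\infty\rceil+1$.

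Fix $p\in\mathcal D$ satisfying (A2). Summing variances over the cells gives $\mathbb E\|h_n-Q_np\|_\infty^2\le\|p\|_\infty n^{-1/2}$, and $\|Q_np\|_\infty\to\|p\|_\infty$. With probability tending to one, $M_n$ therefore lies in a fixed finite set of integers, all at least $\|p\|_\infty$. Applying (4) to each of them, we get $\widehat{\mathbb G}_n(f)-\mathbb G_n(f)\to0$ in probability. This gives convergence of the finite dimensional distributions.

Let $\mathcal F$ be $P$-pregaussian and $d_P(f,g)^2={\rm Var}_P(f-g)$. Then $\mathcal F$ is totally bounded for $d_P$, and the symmetric classes

$$\mathcal F_\delta=\{f-g-P(f-g):\ f,g\in\mathcal F,\ d_P(f,g)\le\delta\}$$

satisfy $\mathbb E\sup_{\mathcal F_\delta}|\mathbb G_P|\to0$ as $\delta\to0$. By the Sudakov–Fernique inequality,

$$w(\mathcal F_\delta)\le(\inf p)^{-1/2}\,\mathbb E\sup_{\mathcal F_\delta}|\mathbb G_P|\to0.$$

The process $\widehat{\mathbb G}_n$ vanishes on constants. So (3), applied to $\mathcal F_\delta$ and to the same finitely many values of $M$, yields asymptotic equicontinuity. Weak convergence follows [21, Section 1.5]. $\square$

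## 3. Wavelet and Fourier models

Let $\mu$ be Lebesgue measure on the torus $\mathbb R^d/\mathbb Z^d$. Fix a periodized basis $\{1,\varphi_{jk}\}$ of compactly supported wavelets with regularity greater than $d/2$, where $j\ge0$ is the level, and put $\beta_{jk}(p)=\langle p,\varphi_{jk}\rangle$. We recall from [8, Chapter 4] that

$$p\in B^{d/2}_{2,\infty}\iff\sup_j2^{jd}\sum_k\beta_{jk}(p)^2<\infty,$$

and that for $0<s\le d/2$ the Hölder–Zygmund space $B^s_{\infty,\infty}$ is described by $|\beta_{jk}(p)|=O(2^{-j(s+d/2)})$.

Call a model $\mathcal P\subset\mathcal D$ *solid* if, together with $p$, it contains every $q\in\mathcal D$ such that $|\beta_{jk}(q)|\le|\beta_{jk}(p)|$ for all $j,k$. Any model defined by upper bounds on the size of the coefficients is solid, whether the bounds express smoothness, sparsity or spatially varying regularity.

In the negative results, an estimator is any random linear functional defined at least on the bounded measurable functions. It may depend on the data and on independent auxiliary randomness.

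**Theorem 5.** *A solid model has a universal estimator if and only if it is contained in $B^{d/2}_{2,\infty}$.*

*One estimator serves for all of $\mathcal D\cap B^{d/2}_{2,\infty}$. If a solid model is not contained in this space, then for every estimator there are a $P$ in the model and a countable $P$-pregaussian class $\mathcal F$ such that $\sup_{\mathcal F}|\widehat{\mathbb G}_n|$ is not bounded in probability.*

In particular, the densities in $\mathcal D$ of Hölder or Sobolev smoothness $s$ have a universal estimator exactly when $s\ge d/2$, the endpoint included. For $d=1$, let $a_k$ denote the Fourier coefficients of $p$.

**Corollary 6.** *The model $\{p\in\mathcal D:\ a_k=O(|k|^{-\alpha})\}$ has a universal estimator if and only if $\alpha\ge1$. For $\alpha<1$, every estimator fails on some uniformly bounded pregaussian class.*

Thus the condition $\alpha>2$ of [17, Corollary 4] can be replaced by $\alpha\ge1$ through a change of estimator, and by no smaller exponent. The nonlinearity of our estimator cannot be avoided.

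**Proposition 7.** *Let $T_n$ be linear operators on $L^2(\mu)$ with $\sup_n\|T_n\|_{\rm op}<\infty$. The estimator $\widehat P_nf=n^{-1}\sum_i(T_nf)(X_i)$ is not universal for $\mathcal D\cap B^{d/2}_{\infty,\infty}$.*

**Remark.** The estimators of Proposition 7 include histograms, orthogonal series estimators and convolution estimators with a fixed integrable kernel, for every nonrandom choice of the smoothing parameter.

### Proofs

We use the following observation several times. Let $p$ be bounded, and let each $\mathcal F_l$ be a bounded subset of a finite dimensional subspace of $L^2(\mu)$. Then

$$\sum_lw(\mathcal F_l)<\infty\quad\Longrightarrow\quad\bigcup_l\mathcal F_l\ \text{ is $P$-pregaussian.} \tag{14}$$

Indeed, Gaussian comparison gives $\sum_l\mathbb E\sup_{\mathcal F_l}|\mathbb G_P|<\infty$. On the union, $\mathbb G_P$ is therefore an almost sure uniform limit of finite dimensional random elements.

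All our lower bounds for arbitrary estimators come from the next lemma, which holds on any probability space $(\mathcal X,\mu)$. Its proof is related to the fingerprinting arguments used in the study of privacy [6]: an estimator with small bias must be correlated with the individual observations, and a class of small Gaussian width detects this.

**Lemma 8.** *For each $A\ge1$ there are positive numbers $\eta_1,\eta_2,\dots$ with the following property. Put $\lambda_l=16^{-l}$. Suppose that for each $l\ge1$ we are given an integer $n_l\ge l$, a finite orthonormal system $(e_{lk})_k$ and positive weights $(u_{lk})_k$ such that*

*(B1) $\int e_{lk}\,d\mu=0$ and $|e_{lk}|\le A\sqrt{n_l/\lambda_l}$, and for fixed $l$ the $e_{lk}$ vanish outside disjoint sets $U_{lk}$ with $\mu(U_{lk})\le\lambda_l/n_l$;*

*(B2) $\sum_ku_{lk}^2=1$ and $\max_ku_{lk}\le\eta_l$.*

*For independent uniform signs $\sigma=(\sigma_{lk})$, let*

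$$p_\sigma=1+\sum_{l\ge1}\frac{2^l}{\sqrt{n_l}}\sum_k\sigma_{lk}u_{lk}e_{lk}. \tag{15}$$

*Then $1/2\le p_\sigma\le3/2$. For every estimator, with positive probability in $\sigma$, there is a countable $P_\sigma$-pregaussian class $\mathcal F$ such that $\sup_{\mathcal F}|\widehat{\mathbb G}_n|$ is not bounded in $P_\sigma$-probability. This class is uniformly bounded if the functions $u_{lk}e_{lk}$ are.*

*Proof.* Put $h_{lk}=2A\,8^lu_{lk}$, and choose $\eta_l$ so small that (B2) implies

$$\sum_kh_{lk}^4\le10^{-3}\,16^{-l}. \tag{16}$$

The $l$-th term of (15) is then bounded by $\max_kh_{lk}/2\le2^{-l-1}$, which gives the bounds on $p_\sigma$.

Fix $l$, condition on the signs of all other terms, and drop the subscript $l$. With $g=\sum_k\sigma_ku_ke_k$ we have $p_\sigma=p_0+2^ln^{-1/2}g$, where $p_0$ is a fixed density with values in $[1/2,3/2]$. Define

$$\mathcal T=\Big\{t:\ \max_k|t_k|\le\tfrac12,\ \ \sum_ku_k^2|t_k/h_k|^{4/3}\le12\lambda\Big\},$$

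$$\mathcal F_l=\Big\{2^{-l}\sum_k(t_k-\sigma_k)u_ke_k:\ t\in\mathcal T\Big\}.$$

Note that $2^{-l}h_ku_k=2A\lambda^{-1/2}u_k^2$. Hölder's inequality with the weights $u_k^2$ and exponents $4/3$ and $4$ gives

$$w(\mathcal F_l)\le2A\lambda^{-1/2}(12\lambda)^{3/4}3^{1/4}+2^{-l}\le(17A+1)2^{-l}. \tag{17}$$

We claim that, under the joint law of $\sigma$ and a sample of size $n=n_l$ from $P_\sigma$,

$$\mathbb P\Big\{\sup_{f\in\mathcal F_l}\widehat{\mathbb G}_n(f)\ge\tfrac12\Big\}\ge\frac1{24}. \tag{18}$$

The likelihood factorizes over $k$, because the $U_k$ are disjoint. Given the data, the signs $\sigma_k$ are therefore independent, with means

$$t_k=\tanh\Big(\sum_{i:\,X_i\in U_k}\operatorname{artanh}\frac{2^lu_ke_k(X_i)}{\sqrt n\,p_0(X_i)}\Big).$$

The fraction is at most $h_k$ in absolute value, and $\tanh$ is subadditive on $[0,\infty)$. Hence $|t_k|\le N_kh_k$, where $N_k$ is the number of observations in $U_k$. This number is binomial with mean at most $3\lambda/2$, so $\mathbb EN_k^{4/3}\le\mathbb EN_k^2\le3\lambda$ and $\mathbb EN_k^4\le15$. By Markov's inequality and (16), each of the two conditions defining $\mathcal T$ fails for $t=(t_k)$ with probability at most $1/4$. Thus $t\in\mathcal T$ with probability at least $1/2$.

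Condition on data for which $t\in\mathcal T$, and on the auxiliary randomness. Put $v=\sum_kt_ku_ke_k$. The variable

$$\zeta=(\widehat P_n-P_0)(v-g)$$

is a fixed linear combination of the independent centered variables $t_k-\sigma_k$. These are bounded by $3/2$ and have variance at least $3/4$. So the fourth moment of each is at most three times its squared variance, and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. By Hölder's inequality,

$$(\mathbb E\zeta^2/3)^{1/2}\le\mathbb E|\zeta|=2\mathbb E\zeta^+\le2\left(\mathbb E\zeta^2\ \mathbb P\{\zeta>0\}\right)^{1/2}.$$

Thus $\zeta\ge0$ with conditional probability at least $1/12$; this is trivial if $\zeta$ is identically zero. On that event,

$$\sqrt n\,(\widehat P_n-P_\sigma)\{2^{-l}(v-g)\}=2^{-l}\sqrt n\,\zeta+1-\sum_ku_k^2\sigma_kt_k\ge\frac12.$$

This proves (18).

Let $\pi_l(\sigma)$ be the probability in (18) given the whole of $\sigma$. By Fatou's lemma, $\mathbb E\limsup_l\pi_l(\sigma)\ge1/24$. So $\limsup_l\pi_l(\sigma)>0$ with positive probability. For such a $\sigma$, replace each $\mathcal F_l$ by a countable dense subset and take $\mathcal F=\bigcup_ll\,\mathcal F_l$. This class is pregaussian by (14) and (17), while $\sup_{\mathcal F}\widehat{\mathbb G}_{n_l}\ge l/2$ with probability at least $\pi_l(\sigma)$. Finally, the functions in $l\,\mathcal F_l$ are bounded by $\max_k\|u_{lk}e_{lk}\|_\infty$. $\square$

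*Proof of Theorem 5.* There is a constant $c_0\ge1$ such that each wavelet of level $j$ is bounded by $c_02^{jd/2}$ and has support of measure at most $c_02^{-jd}$. We may also assume that each level splits into at most $c_0$ families of wavelets with disjoint supports.

The kernel $K$ of the projection on the constants and the levels below $j$ thus satisfies $\sup_x\int K(x,y)^2\,dy=O(2^{jd})$. For $p\in B^{d/2}_{2,\infty}$ we have $\|p-Kp\|^2=O(2^{-jd})$. Taking for $K_m$ the finest such projection allowed by (A1), we obtain (A2), and Corollary 2 applies.

Conversely, let $p$ belong to a solid model but not to $B^{d/2}_{2,\infty}$. At level $j$, select the family with the largest sum of squared coefficients, call this sum $s_j^2$, and discard the wavelets whose coefficient is zero. Then $2^{jd/2}s_j$ is unbounded. On the other hand, $|\beta_{jk}(p)|\le\sqrt{c_0}\,\|p\|_\infty2^{-jd/2}$.

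We choose levels $j_1<j_2<\cdots$ inductively. For $j=j_l$, let $(e_{lk})_k$ be the selected family, and put

$$n_l=\lfloor\lambda_l2^{jd}/c_0\rfloor,\qquad u_{lk}=|\beta_{jk}(p)|/s_j.$$

Take $j_l$ so that both $j_l$ and $2^{j_ld/2}s_{j_l}$ are large. Then $n_l\ge l$, condition (B1) holds with $A=\sqrt2\,c_0^{3/2}$, condition (B2) holds, and $2^l\le\sqrt{n_l}\,s_{j_l}$. The last inequality says that the coefficients of $p_\sigma$ are dominated by those of $p$. Hence every $p_\sigma$ is in the model, and Lemma 8 finishes the proof. $\square$

*Proof of Corollary 6.* For $\alpha\ge1$, use Example (b).

For $\alpha<1$, apply Lemma 8 with $A=1$ to all Haar functions of level $j_l$. Take $n_l=\lambda_l2^{j_l}$ and $u_{lk}=2^{-j_l/2}$, where $j_l\ge5l^2$ is large enough for (B2). Here $|u_{lk}e_{lk}|\le1$, so the resulting class is uniformly bounded. It remains to check that $p_\sigma$ is almost surely in the model.

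The $r$-th Fourier coefficient of a Haar function of level $j$ is $O(\min\{2^{-j/2},2^{j/2}/|r|\})$. For $r\ne0$, the $r$-th coefficient of $p_\sigma$ is thus a Rademacher series whose variance is at most a constant times

$$\sum_l64^l\min\{4^{-j_l},r^{-2}\}\le|r|^{-2+\varepsilon}\sum_l64^l\,2^{-\varepsilon j_l}$$

for any $0<\varepsilon<1$. The last sum is finite. By Hoeffding's inequality and the Borel–Cantelli lemma, the coefficients are almost surely $O(|r|^{-1+\varepsilon})$. $\square$

*Proof of Proposition 7.* Suppose that the estimator is universal. Constants in this proof may depend on the estimator and the basis.

For each $p$ in the model, $\sqrt n\,\|T_n^*p-p\|$ is bounded. Otherwise there are $n_l\to\infty$ and unit vectors $f_l$ such that $\widehat{\mathbb G}_{n_l}(2^{-l}f_l)$ has mean at least $2^l$ and bounded variance, although $\{2^{-l}f_l\}$ is pregaussian by (14). The model spans $B^{d/2}_{\infty,\infty}$, so the Banach–Steinhaus theorem gives

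$$\|T_n^*g-g\|\le Cn^{-1/2}\|g\|_{B^{d/2}_{\infty,\infty}}\quad\text{for all }g\text{ and }n. \tag{19}$$

Take $2m$ wavelets $e_k$ of level $j$ with disjoint supports, where $m\asymp2^{jd}$, and let $n=Lm$ for an integer $L$. Apply (19) to $2^{-jd}\sum\pm e_k$ and average over the signs. This gives $\sum_k\|T_n^*e_k-e_k\|^2\le Cm/L$. Fix $L$ so large that the right side is at most $m/4$. Then at least $m$ of the wavelets, say $e_1,\dots,e_m$, satisfy $\langle e_k,T_ne_k\rangle\ge1/2$.

We have $\|e_k\|_1\le C/\sqrt n$, $\|e_k\|_\infty\le C\sqrt n$ and $\|T_ne_k\|\le C$. If $U$ is the part of the support of $e_k$ on which $|T_ne_k|\ge a\sqrt n$, it follows that

$$1/2\le Ca+C\sqrt{n\mu(U)}.$$

Fix a small $a>0$. After changing the sign of $e_k$ if necessary, we find disjoint sets $U_k$ with $\mu(U_k)=a/n$ on which $T_ne_k\ge a\sqrt n$.

Now sample from $P=\mu$. Let $N_k$ be the number of observations in $U_k$, and let $Z_k=\mathbb G_n(T_ne_k)$. Condition on $N_k=r$, where $r^2\le n$. The observations in $U_k$ contribute at least $ar$ to $Z_k$. The rest of $Z_k$, including the centering, has bounded variance. It also has bounded mean, since $|\int_{U_k}T_ne_k\,d\mu|\le C/\sqrt n$. For large $r$, Chebyshev's inequality gives

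$$\mathbb P\{Z_k<ar/2\mid N_k=r\}\le C/r^2.$$

As $j\to\infty$, the pairs $(N_k,N_{k'})$ converge to independent Poisson variables of mean $a$. So the proportion of $k\le m$ with $N_k=r$ tends in probability to $\pi_r=e^{-a}a^r/r!$. Take $r$ large and then $j$ large. By Markov's inequality, with probability at least $1/2$ there are $s=\lfloor\pi_rm/2\rfloor$ indices with $Z_k\ge ar/2$.

Let $\mathcal F_r$ consist of all averages of $s$ distinct functions among $e_1,\dots,e_m$. Then

$$w(\mathcal F_r)\le\Big\{\frac2s\log\Big(2\binom ms\Big)\Big\}^{1/2}\le C\sqrt{r\log r}.$$

By (19) with $g=1$, the mean of $\widehat{\mathbb G}_n$ is $O(s^{-1/2})$ on $\mathcal F_r$. Hence $\sup_{\mathcal F_r}\widehat{\mathbb G}_n\ge ar/3$ with probability at least $1/2$. The union of the classes $r^{-3/4}\mathcal F_r$ over all large powers of two $r$ is pregaussian by (14), and the supremum of $\widehat{\mathbb G}_n$ over it is not bounded in probability. This is a contradiction. $\square$

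## 4. Models with small Kolmogorov widths

We return to an arbitrary $(\mathcal X,\mu)$, where smoothness has no meaning. The size of a model can still be measured by its Kolmogorov widths

$$d_m(\mathcal P)=\inf_{\dim V\le m}\ \sup_{p\in\mathcal P}\ \inf_{g\in V}\|p-g\|_\infty,\qquad m\ge1,$$

where $V$ ranges over linear subspaces of $L^\infty(\mu)$.

**Theorem 9.** *For a nonincreasing sequence of positive numbers $\delta_m$, the following statements are equivalent:*

*(a) $\sum_m\delta_m^2<\infty$;*

*(b) on every probability space with $L^2(\mu)$ separable, every model $\mathcal P\subset\mathcal D$ with $d_m(\mathcal P)\le\delta_m$ for all $m$ has a universal estimator.*

**Remark.** Nothing is assumed about the approximating spaces, such as localization or a bounded basis. There is no conflict with Theorem 5, although a ball of $B^{d/2}_{\infty,\infty}$ has widths of order $m^{-1/2}$. Theorem 9 says that some other model with the same bound on its widths has no universal estimator. Theorems 5 and 9 are exact for the families of models that they describe; we do not claim that (A1) and (A2) are necessary for every individual model.

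*Proof.* Assume (a), and fix $m$. We construct $K_m$ by repeatedly setting aside the points at which a least squares fit has too much variance. Choose $r$ with $2^r\ge m$. We define sets

$$\mathcal X=Z_r\supset Z_{r-1}\supset\dots\supset Z_0,\qquad\mu(Z_j)\le2^j/m.$$

Given $Z_j$ with $j\ge1$, take a space $V_j$ of dimension at most $2^{j-1}$ that approximates each $p\in\mathcal P$ within $2\delta_{2^{j-1}}$ in the supremum norm. Let $T_j$ be the kernel of the orthogonal projection on $\{g1_{Z_j}:g\in V_j\}$, and put

$$\ell_j(x)=\int T_j(x,y)^2\,d\mu(y),\qquad Z_{j-1}=\{x\in Z_j:\ \ell_j(x)>m\}.$$

Since $\int\ell_j\,d\mu\le2^{j-1}$, we have $\mu(Z_{j-1})\le2^{j-1}/m$, as required.

Define $K_m(x,y)=T_j(x,y)$ for $x\in Z_j\setminus Z_{j-1}$, and $K_m(x,y)=0$ for $x\in Z_0$. Then (A1) holds, and for $p\in\mathcal P$,

$$\|p-K_mp\|^2\le\|p1_{Z_0}\|^2+\sum_{j=1}^r\|p1_{Z_j}-T_jp\|^2\le\frac1m\Big(\|p\|_\infty^2+4\sum_{j\ge1}2^j\delta_{2^{j-1}}^2\Big).$$

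The series converges by (a) and the condensation test. So (A2) holds, and (b) follows from Corollary 2.

Now assume that (a) fails. Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\eta_l$ be given by Lemma 8 for $A=1$. For each $l$, the series $\sum_k\min\{8^{-l}\delta_k,\eta_l\}^2$ diverges. We can therefore split the positive integers into consecutive finite blocks $I_l$ and choose weights with

$$0<u_k\le\min\{8^{-l}\delta_k,\eta_l\}\ \text{ for }k\in I_l,\qquad\sum_{k\in I_l}u_k^2=1.$$

Take $n_l\ge l$ so large that $|I_l|\lambda_l/n_l\le2^{-l}$. Then $[0,1]$ contains disjoint intervals $U_k$, $k\ge1$, where $U_k$ has length $\lambda_l/n_l$ for $k\in I_l$. Let $e_k$ equal $\sqrt{n_l/\lambda_l}$ on the left half of $U_k$, its negative on the right half, and zero elsewhere.

Conditions (B1) and (B2) hold. By Lemma 8, the model $\mathcal P$ of all densities (15) has no universal estimator. The term of (15) with index $k\in I_l$ is supported on $U_k$ and has supremum norm $8^lu_k\le\delta_k$. So the span of $1,e_1,\dots,e_{m-1}$ approximates every member of $\mathcal P$ within $\delta_m$. Hence $d_m(\mathcal P)\le\delta_m$ for all $m$, and (b) fails. $\square$
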